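# Centralized Observers Determine the Accuracy of Finite-Rate Distributed Unknown Input Observers up to Dimension-Dependent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed unknown input observers (UIOs) are usually designed for links that carry real numbers. This article asks how accurate they can be when each link carries finitely many bits per second. We consider a known linear time-invariant plant whose inputs and measurement noises obey a known bound, a directed network of error-free fixed-rate links, and nodes with unrestricted computation. For a set $S$ of nodes, let $c(S)$ be the capacity entering $S$. Let $\gamma_S(\sigma)$ be the optimal $H_\infty$ level of a centralized observer that uses the data of $S$ and has its stability boundary at $\mathrm{Re}\,s=\sigma$. We prove that the best worst-case asymptotic error with which node $i$ can estimate a linear function of the state is $\max_{S\ni i}\gamma_S(c(S))$, up to one factor on the error and one on the capacities. Both factors are polynomially bounded in the state dimension and the number of nodes, and depend on nothing else. This result needs no rank, invertibility, detectability or connectivity condition. For strongly connected networks, it also gives the exact high-rate exponents of the error.

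## I. Introduction

The existence of a centralized UIO for a linear time-invariant (LTI) plant is decided by a rank condition and by the invariant zeros [1], [2]. The distributed designs in [3], [4] impose the rank condition at every node. Zhao, Yang, Li and Chen [5] start from a partition of the complex plane into a good and a bad region. They identify a part of the state that a node can estimate alone, and build a network in which some nodes violate the rank condition. The geometric design is developed further in [6]. These observers exchange real-valued signals, so they leave open how much a node must be told, and how much accuracy it loses when it is told less.

Data-rate theory answers a related question. It gives the capacities at which stability or bounded error becomes possible, for one channel [7] and for several sensors [8]–[10]. Decay rates of the error are studied in [11], [12]. Accuracy under persistent inputs is understood mainly for a single channel, with stochastic inputs [13], [14] or through entropy bounds for deterministic ones [15]. In a distributed UIO, however, each receiver has its own measurements and partial input knowledge, and no sender need know the state. We know of no earlier two-sided accuracy bound for general plants and networks of this kind.

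Our approach is to let the network choose the good region of [5]: a set of nodes that receives $c$ bits per second may treat $\{\mathrm{Re}\,s\lesssim c\}$ as good. For bounded inputs, error-free fixed-rate links and unrestricted local computation, the contributions are as follows.

1) For every plant, graph and choice of capacities, the optimal error $\varepsilon_i^*$ of node $i$ satisfies
$$\tfrac12\max_{S\ni i}\gamma_S\big(2c(S)\big)\le\varepsilon_i^*\le\Gamma_1\max_{S\ni i}\gamma_S\big(c(S)/\Gamma_2\big).$$
Here $\Gamma_1,\Gamma_2$ depend only on the state dimension and the number of nodes, and each $\gamma_S$ is given by a semidefinite program. The lower bound covers all nonlinear and interactive protocols. A single design attains the upper bound at all nodes.

2) For strongly connected networks with sufficiently large capacities, we obtain the exact exponent of the error in each cut capacity. If a centralized UIO exists, we also show that the local rank condition holds exactly at the nodes whose error at fixed capacities is at most proportional to the measurement noise.

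Several tools have earlier origins. Lemma 1 uses semidefinite duality in the manner of [16]. Sending residues to communicate a sum goes back to Körner and Marton [17], and recovering a signal from its residues by prediction appears in [18]. The extrapolation step in Lemma 2 is a Turán-type inequality, based on a polynomial construction in the style of Halász; see [19, Ch. 5] and [20].

Section II collects the background and Section III states the problem. Section IV proves the results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The spectrum of $M$ is $\kappa(M)$, and $\mathrm{col}$ stacks its arguments vertically. The coordinate vectors are $\mathbf e_j$. We write $f\asymp g$ if each quantity is at most a constant times the other, and we set $\inf\varnothing=\infty$.

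### B. Geometric Approach

Let $\mathscr X=\mathbb R^n$. The largest $A$-invariant subspace contained in $\mathscr K$ is $\langle\mathscr K|A\rangle$. For an invariant subspace $\mathscr N$, the induced map on the quotient is $A|\mathscr X/\mathscr N$.

Consider $\dot x=Ax+Gv$, $w=Hx+Dv$. There is a largest subspace $\mathscr V^*$ for which some $F$ satisfies $(A+GF)\mathscr V^*\subseteq\mathscr V^*\subseteq\mathrm{Ker}(H+DF)$. Fix such an $F$ and put
$$A_F=A+GF,\qquad \mathscr U=\mathrm{Ker}\,D\cap G^{-1}\mathscr V^*,\qquad \mathscr R^*=\sum_{q\ge0}A_F^qG\mathscr U .$$
If $w=0$ on an interval, then $x\in\mathscr V^*$ and $v-Fx\in\mathscr U$ almost everywhere on that interval [21, Ch. 7].

### C. Two Known Results

**Fact 1** (projection lemma [22]). If a symmetric matrix $\Psi$ is negative definite on $\mathrm{Ker}\,M_1$ and on $\mathrm{Ker}\,M_2$, then $\Psi+M_1^\top YM_2+M_2^\top Y^\top M_1\prec0$ for some $Y$.

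**Fact 2** [23]. The impulse response $E$ of a stable, strictly proper system of order $\nu$ has $\int_0^\infty\|E(t)\|dt$ at most twice the sum of its Hankel singular values. This is at most $2\nu$ times its $H_\infty$ norm.

## III. Problem Statement

Consider the LTI plant and local data
$$\dot x=Ax+Gv,\qquad w_i=H_ix+D_iv,\quad i\in\mathbf N=\{1,\dots,N\}.\tag{1}$$
The matrices are known and $x(0)\in\mathbb R^n$ is arbitrary. The measurable signal $v$ collects all inputs and noises and satisfies $\|v(t)\|\le1$. Signals that agree almost everywhere are identified. For $S\subseteq\mathbf N$, the symbols $w_S,H_S,D_S$ denote the stacks over $S$.

The setting of [5], with bounded inputs and noise level $\eta\ge0$, is the special case
$$\dot x=Ax+Bu,\quad Bu=B_iu_i+\bar B_i\bar u_i,\quad w_i=\mathrm{col}(C_ix+\eta d_i,\;u_i).\tag{2}$$
Here $u_i$ and $\bar u_i$ are the components of $u$ known and unknown to node $i$, and $v=\mathrm{col}(u,d_1,\dots,d_N)$.

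The nodes communicate over a directed graph $\mathcal G=(\mathbf N,\mathcal E)$. A link $e$ of capacity $c_e\in(0,\infty)$ delivers one bit at each time $p/c_e$, $p=1,2,\dots$. Let $c(S)$ be the total capacity of the links from $\mathbf N\setminus S$ into $S$.

A *demand* is a pair $(i,k)$ with $0\ne k\in\mathbb R^n$, meaning that node $i$ is to estimate $k^\top x$. Each node has at most $n$ demands. This covers both full and partial state estimation.

**Definition 1.** A *finite-rate distributed UIO* specifies each transmitted bit as a function of the sender's data so far and of the bits it received strictly earlier. For each demand, it specifies $\hat z_{i,k}(t)$ as a function of the data and bits available to node $i$ up to time $t$. These functions are arbitrary and may depend on time. Its error is
$$\varepsilon_i(k)=\sup_{x(0),\,v}\ \limsup_{t\to\infty}|k^\top x(t)-\hat z_{i,k}(t)| .$$

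**Problem 1.** Determine the infimum $\varepsilon_i^*(k)$ of this error over all finite-rate distributed UIOs.

We solve Problem 1 up to factors that depend only on $n$ and $N$.

## IV. Finite-Rate Unknown Input Observer

We first study a centralized problem with a shifted good region. Its dual gives the lower bound, and its solutions are the building blocks of the distributed design.

### A. Centralized UIO with a Shifted Good Region

Fix $k$ and $S$. The centralized observer
$$\dot{\hat x}=A\hat x+L(H_S\hat x-w_S)\tag{3}$$
has error $e=x-\hat x$ governed by $\dot e=A_Le+G_Lv$, where $A_L=A+LH_S$ and $G_L=G+LD_S$.

The subspace $\mathscr N_S=\langle\mathrm{Ker}\,H_S\cap\mathrm{Ker}\,k^\top|A\rangle$ is invariant under every $A_L$ and affects neither $w_S$ nor $k^\top x$. For $\sigma\ge0$, call $L$ *$\sigma$-admissible* if $\kappa(A_L|\mathscr X/\mathscr N_S)\subset\{\mathrm{Re}\,s<\sigma\}$. Define
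$$\gamma_S(\sigma)=\inf_{L\ \sigma\text{-admissible}}\ \sup_{\mathrm{Re}\,s\ge\sigma}\|k^\top(sI-A_L)^{-1}G_L\|\in[0,\infty],\tag{4}$$
where the transfer function is evaluated on the quotient. The dependence on $k$ is left implicit. The function $\gamma_S$ is nonincreasing.

Suppose that $\mathrm{Re}\,\lambda\ge\sigma$, $(\lambda I-A)x=Gv$, $H_Sx+D_Sv=0$ and $v\neq0$. Then $(\lambda I-A_L)x=G_Lv$ for every $L$, so
$$\gamma_S(\sigma)\ge|k^\top x|/\|v\|.\tag{5}$$
The next lemma supplies a converse, in which a subspace replaces the single mode.

**Lemma 1.** Let $0<\gamma<\gamma_S(\sigma)$, and regard the system matrices as acting on $\mathscr X/\mathscr N_S$. There are real matrices $V,U,Z$, with $V$ of full column rank, such that
$$AV+GU=VZ,\qquad H_SV+D_SU=0,\qquad Z+Z^\top\succeq2\sigma I,\tag{6}$$
$$\|V^\top k\|=\gamma,\qquad\|U\|_F\le1.\tag{7}$$

*Proof.* Let $\mathscr K=\mathrm{Ker}[H_S\ \ D_S]$. For $P\succ0$, define
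$$q_P(x,v)=2x^\top P\big((A-\sigma I)x+Gv\big)+|k^\top x|^2-\gamma^2\|v\|^2 .$$
Suppose that some $q_P$ is negative definite on $\mathscr K$. It is also negative definite on $\{x=0\}$. By Fact 1, there is an $L$ for which $q_P+2x^\top PL(H_Sx+D_Sv)$ is negative definite. Taking $v=0$ shows that $L$ is $\sigma$-admissible. Taking $x=(sI-A_L)^{-1}G_Lv$ in the Hermitian extension gives
$$2(\mathrm{Re}\,s-\sigma)x^*Px+|k^\top x|^2\le\gamma^2\|v\|^2 .$$
Thus $\gamma_S(\sigma)\le\gamma$, a contradiction.

The convex set $\{q_P|_{\mathscr K}:P\succ0\}$ is therefore disjoint from the open cone of negative definite forms on $\mathscr K$. By separation, there are finitely many $(x_j,v_j)\in\mathscr K$, not all zero, with $\sum_jq_P(x_j,v_j)\ge0$ for all $P\succ0$. Let $V,U$ have columns $x_j,v_j$, and put $Y=(A-\sigma I)V+GU$. Scaling $P$ to zero and to infinity yields
$$\|V^\top k\|\ge\gamma\|U\|_F,\qquad YV^\top+VY^\top\succeq0.\tag{8}$$
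In particular $V\ne0$. Multiply $V$ and $U$ on the right by an orthogonal matrix so that $V=[V_1\ \ 0]$ with $V_1$ of full column rank. Deleting the last block of columns from both matrices preserves (8).

If $V^\top p=0$, then $p^\top(YV^\top+VY^\top)p=0$. Semidefiniteness gives $VY^\top p=0$, hence $Y^\top p=0$. So $Y=V(Z-\sigma I)$ for some $Z$, and (6) follows from (8).

If $V^\top k=0$, then $U=0$, and $\mathrm{Im}\,V$ is a nonzero $A$-invariant subspace of $\mathrm{Ker}\,H_S\cap\mathrm{Ker}\,k^\top$. The quotient has no such subspace. We may therefore rescale $(V,U)$ to obtain (7). ∎

The first paragraph of the proof and the bounded real lemma [22] show that $\gamma_S(\sigma)$ is the infimum of those $\gamma$ for which some $q_P$, $P\succ0$, is negative definite on $\mathscr K$. This is a semidefinite program in $(P,\gamma^2)$.

### B. A Lower Bound for Every Distributed UIO

Motions along $\mathrm{Im}\,V$ are invisible to $S$, but a bounded input may sustain them only for a limited time. Afterwards the data of $S$ may reveal them completely. We therefore give each motion a deadline and show that an accurate observer must identify it before it becomes visible.

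**Proposition 1.** Every finite-rate distributed UIO satisfies $\varepsilon_i(k)\ge\frac12\gamma_S(2c(S))$ for every demand $(i,k)$ and every $S\ni i$.

*Proof.* Take $0<\gamma<\gamma_S(2c(S))$ and apply Lemma 1 with $\sigma=2c(S)$. We may work on the quotient, since its trajectories lift to plant trajectories with the same $v$, $w_S$ and $k^\top x$. Let $\xi=V^\top k/\gamma$, a unit vector. By (6), $\|e^{-Zt}\|\le e^{-\sigma t}$ for $t\ge0$.

Assume first that there is a $\tau>0$ with
$$c(S)\tau<1,\qquad\|e^{-Z\tau}\|\le\tfrac14 .\tag{9}$$
If $c(S)>0$, then $\tau=(\ln2)/c(S)$ qualifies. Put $t_q=q\tau$ for $q\ge1$. For any sequence $a$ of signs $a_q=\pm1$, define
$$\phi(t)=\tfrac34\sum_{t_q\ge t}a_qe^{Z(t-t_q)}\xi,\qquad \psi(t)=\tfrac34\sum_{t_q<t}a_qe^{A(t-t_q)}V\xi .$$
Then $\|\phi\|\le\frac34\sum_{p\ge0}4^{-p}=1$, so $v=U\phi$ obeys the input bound. The function $x=V\phi+\psi$ is continuous at each $t_q$. By (6), it solves (1) and has $w_S=H_S\psi$. Hence $\psi(t_q)$ and the data $w_S$ on $[0,t_q]$ depend only on $a_1,\dots,a_{q-1}$. Moreover,
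$$a_q\big(k^\top x(t_q)-k^\top\psi(t_q)\big)=\gamma a_q\xi^\top\phi(t_q)\ge\tfrac34\gamma\big(1-\tfrac13\big)=\tfrac\gamma2 .$$
Whenever the error at $t_q$ is less than $\gamma/2$, it follows that
$$a_q=\mathrm{sign}\big(\hat z_{i,k}(t_q)-k^\top\psi(t_q)\big).\tag{10}$$

By induction over the transmission times, $\hat z_{i,k}(t)$ is determined by $w_S$ on $[0,t]$ and by the bits that have entered $S$ up to time $t$. There are at most $c(S)t$ such bits.

Let $\Omega_p$ be the set of sequences for which the error is less than $\gamma/2$ at every $t_q$ with $q>p$. Repeated use of (10) shows that, on $\Omega_p$, the first $q$ signs are determined by the first $p$ signs and by at most $c(S)\tau q$ bits. Under fair coin tossing, $\Omega_p$ thus has outer probability at most $2^{p+c(S)\tau q-q}$, which tends to zero as $q\to\infty$. Some sequence therefore lies in no $\Omega_p$, and $\varepsilon_i(k)\ge\gamma/2$.

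It remains to treat $c(S)=0$. If $Zy=\lambda y$ with $\mathrm{Re}\,\lambda=0$, then $y^*(Z+Z^\top)y=0$, so $Z^\top y=-\lambda y$. Hence, in a suitable orthonormal basis, $Z=\mathrm{diag}(Z_0,Z_+)$ with $Z_0$ skew-symmetric and $-Z_+$ Hurwitz. Split $V$ and $U$ accordingly. Both blocks satisfy (6). Since $\|V^\top k\|^2$ and $\|U\|_F^2$ add over the blocks, one block satisfies (7) after rescaling. Keep only that block and redefine $\xi$.

For $Z_+$, condition (9) holds for large $\tau$. For $Z_0$, the two trajectories $\pm Ve^{Z_0t}\xi$, with inputs $\pm Ue^{Z_0t}\xi$, have $w_S=0$ and produce the same estimates. Their values of $k^\top x$ are $\pm\gamma\xi^\top e^{Z_0t}\xi$. Since $e^{Z_0t}$ returns arbitrarily close to $I$ at arbitrarily large times, $\varepsilon_i(k)\ge\gamma$.

Letting $\gamma$ increase to $\gamma_S(2c(S))$ finishes the proof. ∎

### C. Distributed UIO Design

The design uses the constants
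$$\nu=2n,\qquad\Lambda=9\nu^{5/2},\qquad\beta=\nu\log_2Q+1,\qquad R=2nN^3,$$
where $Q$ is the least power of two greater than $8N\Lambda$. Set
$$\Gamma_1=810N\nu^{7/2},\qquad\Gamma_2=2\nu^3\beta RN^3=O\big(n^5N^6\log(2nN)\big).\tag{11}$$

We need a predictor whose quality does not deteriorate when poles cluster, oscillate rapidly, or lie far to the left.

**Lemma 2.** Let $\delta$ be the scalar output of a real, strictly proper LTI system of order at most $\nu$, driven by $v$. Suppose that its spectrum lies in $\{\mathrm{Re}\,s<\sigma\}$, where $\sigma>0$, and that its transfer function has norm at most $g$ on $\{\mathrm{Re}\,s\ge\sigma\}$. Put
$$W=1/\sigma,\qquad T=W/(2\nu^3),\qquad\rho=15\nu g .$$
There are at most $\nu$ points $s_q\in[-W,0]$ and real functions $f_q$ such that, for every initial state, every input with $\|v\|\le1$, every $t\ge W$ and every $\theta\in[-W,2T]$,
$$\sum_q|f_q(\theta)|\le\Lambda,\qquad\Big|\delta(t+\theta)-\sum_qf_q(\theta)\delta(t+s_q)\Big|\le(1+\Lambda)\rho.\tag{12}$$

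*Proof.* Let $M$ be the state matrix and $\mathscr F$ the space of free output responses, so $\dim\mathscr F\le\nu$. If $\mathscr F=0$, then $\delta=0$ and there is nothing to prove. We first show that
$$|f(\theta)|\le9\nu^{3/2}\max_{[-W,0]}|f|\qquad(f\in\mathscr F,\ 0<\theta\le2T).\tag{13}$$

Put $\omega=1-1/\nu$ and consider the polynomial
$$\pi(\zeta)=\frac{1-\zeta}{1-\omega\zeta}\big(1-(\omega\zeta)^{\nu^2}\big).$$
It has degree $\nu^2$, with $\pi(0)=1$ and $\pi(1)=0$. The first factor maps the unit disc onto the disc with diameter $[0,2/(1+\omega)]$. Therefore
$$\max_{|\zeta|\le1}|\pi(\zeta)|^\nu\le\big(1-\tfrac1{2\nu}\big)^{-\nu}(1+e^{-\nu})^\nu\le2e^{1/e}<3 .$$
Form the following product over the eigenvalues of $M$, with multiplicity:
$$\prod_\lambda\pi\big(e^{(\lambda-\sigma)\theta}\zeta\big)=1+\sum_{j=1}^{\nu^3}p_j\zeta^j .$$
It is bounded by 3 on the unit circle. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|p_j|\le3\nu^{3/2}$.

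Since $\pi(1)=0$, the product is divisible by the characteristic polynomial of $e^{-(M-\sigma I)\theta}$. By the Cayley–Hamilton theorem,
$$f(\theta)=-\sum_{j=1}^{\nu^3}p_je^{\sigma j\theta}f(\theta-j\theta).$$
Here $j\theta\le W$, so $e^{\sigma j\theta}\le e$ and $\theta-j\theta\in[-W,0]$. This proves (13).

Next take a basis $\varphi_1,\varphi_2,\dots$ of $\mathscr F$. Choose $\dim\mathscr F$ points $s_q\in[-W,0]$ that maximize $|\det(\varphi_p(s_q))|$. The maximum is positive because the basis functions are analytic and independent. Let $f_q\in\mathscr F$ be the Lagrange basis for these points. Cramer's rule gives $|f_q|\le1$ on $[-W,0]$. Together with (13), this proves the first bound in (12).

Finally, write $\delta(t+\theta)$ as the free response from time $t-W$ plus the forced response. Interpolation reproduces the free response exactly. Let $E$ be the impulse response. By Fact 2, the forced response is bounded by
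$$\int_0^{2W}\|E(s)\|ds\le e^2\int_0^\infty e^{-\sigma s}\|E(s)\|ds\le2e^2\nu g\le\rho .$$
The second bound in (12) follows. ∎

We now construct the observer for a demand $(i,k)$ and a number
$$\gamma>\gamma^*:=\max_{S\ni i}\gamma_S\big(c(S)/\Gamma_2\big).$$
Demands with $\gamma^*=\infty$ are ignored.

*1) Nested sets.* Put $S_0=\{i\}$. If some link enters $S_l$, let $b_l$ be the largest capacity of such a link. Let $S_{l+1}$ consist of $i$ and all nodes that reach $i$ through links of capacity at least $b_l$.

Every link entering $S_{l+1}$ has capacity less than $b_l$. So the numbers $b_l$ decrease and the sets increase strictly. The process stops at a set $S_J$ with $J\le N-1$ and $c(S_J)=0$. Put
$$\sigma_l=N^2b_l/\Gamma_2\quad(l<J),\qquad\sigma_J=0 .$$
These numbers decrease, and $\sigma_l\ge c(S_l)/\Gamma_2$. Hence $\gamma_{S_l}(\sigma_l)<\gamma$ for all $l$.

*2) Centralized observers.* For each $l$, choose a $\sigma_l$-admissible gain for $S_l$ whose level in (4) is at most $\gamma$. Let $\hat x_l$ solve (3) from zero, and put $e_l=x-\hat x_l$. Then
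$$k^\top x=k^\top\hat x_0+\sum_{l<J}\delta_l+k^\top e_J,\qquad\delta_l=k^\top(\hat x_{l+1}-\hat x_l).\tag{14}$$
Node $i$ computes $k^\top\hat x_0$ itself. Each $\delta_l$ has two useful descriptions.

- By superposition in (3), $\delta_l=\sum_{j\in S_{l+1}}\delta_l^j$, where node $j$ can compute $\delta_l^j$ from $w_j$ alone.
- Since $\delta_l=k^\top e_l-k^\top e_{l+1}$, it is the output of the two quotient error systems in parallel. Lemma 2 applies with $\sigma=\sigma_l$ and $g=2\gamma$.

*3) Messages.* Fix $l<J$ and take $W,T,\rho,s_q,f_q$ from Lemma 2. Put $\Delta=\rho/N$ and $t_p=W+pT$ for $p\ge0$. At time $t_p$, each node $j\in S_{l+1}$ computes the integers
$$\mu_q^j(p)=\big\lfloor\delta_l^j(t_p+s_q)/\Delta\big\rfloor .$$
It sends their residues modulo $Q$ to node $i$, along a simple path whose capacities are at least $b_l$. Each packet has one further bit. These extra bits spell out a prefix-free description of the initial integers $\mu_q^j(0)$. A packet has at most $\beta$ bits.

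*4) Estimate.* Node $i$ recovers the sums $\mu_q(p)=\sum_j\mu_q^j(p)$, as shown below, and forms
$$\hat\delta_{l,p}(\theta)=\Delta\sum_qf_q(\theta)\mu_q(p).$$
On $[t_{p+1},t_{p+2})$ it uses $\hat\delta_{l,p}(t-t_p)$ in place of $\delta_l(t)$ in (14), and it omits $k^\top e_J$. It outputs zero until the initial descriptions are complete.

This construction leads to the main result.

**Theorem 1.** Consider any plant (1) with $\|v(t)\|\le1$, any directed graph with finite capacities, and at most $n$ demands per node. With $\Gamma_1,\Gamma_2$ as in (11), every demand satisfies
$$\frac12\max_{S\ni i}\gamma_S\big(2c(S)\big)\ \le\ \varepsilon_i^*(k)\ \le\ \Gamma_1\max_{S\ni i}\gamma_S\big(c(S)/\Gamma_2\big).\tag{15}$$
There is one finite-rate distributed UIO whose errors satisfy the upper bound for all demands simultaneously.

*Proof.* The lower bound is Proposition 1. We prove the upper bound in four steps.

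*Delivery.* A packet stream is indexed by a demand, a level $l$ and a sender $j$. There are at most $nN^3=R/2$ streams. Divide the transmission times of every link cyclically into $R$ classes, and give each stream its own class.

On a link of capacity at least $b_l$, every interval $(t,t+\beta R/b_l]$ contains at least $\beta$ times of each class. A packet crosses one link per such interval. It thus reaches node $i$ within
$$N\beta R/b_l=1/(2\nu^3\sigma_l)=T .$$
So packet $p$ arrives by $t_{p+1}$, and packets of one stream never compete.

*Decoding.* Rounding gives $|\Delta\mu_q(p)-\delta_l(t_p+s_q)|\le\rho$. By (12),
$$|\delta_l(t_p+\theta)-\hat\delta_{l,p}(\theta)|\le(1+2\Lambda)\rho\le3\Lambda\rho,\qquad\theta\in[-W,2T].\tag{16}$$
Taking $\theta=T+s_q$ shows that
$$\big|\mu_q(p+1)-\hat\delta_{l,p}(T+s_q)/\Delta\big|\le4N\Lambda<Q/2 .$$
Node $i$ obtains $\mu_q(p+1)$ modulo $Q$ by adding the residues. The sums at step $p$ therefore determine those at step $p+1$ exactly. The initial descriptions are complete after finitely many packets. Node $i$ then runs this recursion through the stored residues and stays up to date thereafter.

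*Error.* By (16), each level contributes at most $3\Lambda\rho=810\nu^{7/2}\gamma$. Since $\sigma_J=0$, Fact 2 bounds $|k^\top e_J|$ by $\nu\gamma$ plus a decaying free response. After a settling time, the total error is thus at most
$$\big(810(N-1)\nu^{7/2}+\nu+1\big)\gamma\le\Gamma_1\gamma .$$
The settling time is uniform over all admissible inputs and all initial states in a bounded set. Indeed, on such a set the initial integers are bounded and the free response decays uniformly.

*Passage from $\gamma$ to $\gamma^*$.* Let stage $m$ be the construction above with $\gamma=\gamma^*+1/m$ for each demand, started at a time $\vartheta_m$. Put $\vartheta_1=0$. If $\|x(0)\|\le m$, then $x(\vartheta_m)$ lies in a known bounded set. Choose $\vartheta_{m+1}\ge\vartheta_m+1$ so that stage $m$ has settled by then for all these states.

Use the output of stage $m$ on $[\vartheta_{m+1},\vartheta_{m+2})$, and then stop that stage. At most two stages run at once, so the $R$ classes suffice. For each $x(0)$ and all large $m$, the error on this interval is at most $\Gamma_1(\gamma^*+1/m)$. Hence $\varepsilon_i(k)\le\Gamma_1\gamma^*$. ∎

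The design uses only the sets $S_0,\dots,S_J$, and Proposition 1 holds for each set separately. Both maxima in (15) may therefore be restricted to this chain. Each bound then requires at most $N$ semidefinite programs. The relays only forward packets, so interaction and coding at relays can gain no more than the factors in (15).

Some dependence on both $n$ and $N$ is unavoidable.

- Let $G=0$, and let $A$ have $n$ distinct eigenvalues in $(1,2)$, with $(k^\top,A)$ observable. A node that measures $x$ sends to a node that measures nothing. The upper bound vanishes at $c=2\Gamma_2$, while the classical volume argument [7] requires $c\ln2\ge\mathrm{tr}A>n$. So the capacity factor must grow at least linearly in $n$.
- Let $\dot x=v$, and let only the first node of a directed path measure $x$. With equal capacities $c$, the data reach the last node with delay at least $(N-2)/c$, and its error is at least this large. The upper bound is at most $\Gamma_1\Gamma_2/c$. So the product of the factors must be at least $N-2$.

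### D. Geometric Consequences

Let $\mathscr V_S^*,\mathscr U_S,\mathscr R_S^*$ and $A_F$ be the objects of Section II-B for $(A,G,H_S,D_S)$. Define
$$r_S=\min\{r\ge1:\ k^\top A_F^{r-1}G\mathscr U_S\ne0\}.$$
This is the relative degree of $k^\top x$ with respect to the inputs that $S$ cannot see. It is infinite exactly when $k^\top\mathscr R_S^*=0$, and then we read $c^{-r_S}$ as zero.

**Corollary 1.** Let $\mathcal G$ be strongly connected and $N\ge2$. There is a $c_0$ such that, whenever all capacities are at least $c_0$,
$$\varepsilon_i^*(k)\asymp\gamma_{\mathbf N}(0)+\max_{i\in S\ne\mathbf N}c(S)^{-r_S}.\tag{17}$$
The threshold and constants depend on the matrices in (1) and on $k$, but not on the graph or the capacities. If the right-hand side is zero, there is an observer whose error converges to zero on every trajectory.

*Proof.* It suffices to show that $\gamma_S(\sigma)\asymp\sigma^{-r_S}$ for all $\sigma$ above some $\sigma_0$. Theorem 1 then applies with $c_0=\Gamma_2\sigma_0$.

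Suppose that $r_S<\infty$, and take $v'\in\mathscr U_S$ with $k^\top A_F^{r_S-1}Gv'\ne0$. Apply (5) with $\lambda=\sigma$, $x=(\sigma I-A_F)^{-1}Gv'$ and $v=Fx+v'$. As $\sigma\to\infty$, we have $v\to v'$ and $|k^\top x|\asymp\sigma^{-r_S}$. This gives the lower estimate.

For the upper estimate, let $\sigma>\|A\|$ and $0<\gamma<\gamma_S(\sigma)$. Take $V,U,Z$ from Lemma 1 and $\xi=V^\top k/\gamma$. For $t\le0$, put $v(t)=Ue^{Zt}\xi$ and
$$x(t)=\int_{-\infty}^te^{A(t-s)}Gv(s)\,ds.\tag{18}$$
In the quotient, $x(t)$ and $Ve^{Zt}\xi$ solve the same equation and are both $O(e^{\sigma t})$ as $t\to-\infty$. Since $\sigma>\|A\|$, they coincide. Thus
$$\|v(t)\|\le e^{\sigma t},\qquad w_S=0,\qquad k^\top x(0)=\gamma.\tag{19}$$

Consider any trajectory (18) with the first two properties in (19). For large $\sigma$, the signal $v'=v-Fx$ takes values in $\mathscr U_S$ and satisfies $\|v'(t)\|\le2e^{\sigma t}$. Also,
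$$k^\top x(0)=\int_0^\infty k^\top e^{A_Fs}Gv'(-s)\,ds.\tag{20}$$
The integrand vanishes if $r_S=\infty$. Otherwise it is at most a constant times $s^{r_S-1}e^{(\|A_F\|-\sigma)s}$. Hence $\gamma=O(\sigma^{-r_S})$, as required. ∎

Because the factors in Theorem 1 do not depend on the plant, the theorem also applies as the noise vanishes. This gives a meaning to the two node classes of [5] that does not depend on the observer's structure.

**Corollary 2.** Consider (2) on a strongly connected graph. Suppose that the pooled system, whose unknown inputs are those known to no node, has a centralized LTI UIO with stable error dynamics. Let $E_i(\eta)=\max_j\varepsilon_i^*(\mathbf e_j)$, and let $\mathscr R_i^*$ be the subspace $\mathscr R_{\{i\}}^*$ for $\eta=0$. For any fixed, sufficiently large capacities, the following hold as $\eta\downarrow0$.

1. If $\mathrm{rank}(C_i\bar B_i)=\mathrm{rank}\,\bar B_i$, then $E_i(\eta)=O(\eta)$.
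2. Otherwise $E_i(\eta)\ge\alpha\sqrt\eta$ for some $\alpha>0$.
3. $E_i(\eta)\to0$ if and only if $\mathscr R_i^*=0$.

*Proof.* The error of the centralized UIO is the output of a stable proper system driven only by the noise. It is therefore asymptotically $O(\eta)$. Proposition 1, applied to a single node holding all the data, gives $\gamma_{\mathbf N}(0)=O(\eta)$.

Fix a large $\sigma_0$, independent of $\eta$, and let all capacities exceed $\Gamma_2\sigma_0$. Let $\chi(\eta)$ be the supremum of $\|x(0)\|$ over the trajectories (18) that satisfy
$$\|u(t)\|\le e^{\sigma_0t},\qquad u_i=0,\qquad\|C_ix(t)\|\le\eta e^{\sigma_0t}.$$
By (19), $\gamma_S(\sigma_0)\le\chi(\eta)$ for all $S\ni i$ and all unit vectors $k$. Theorem 1 then gives $E_i(\eta)=O(\eta+\chi(\eta))$.

1) Choose $K$ with $KC_i\bar B_i=\bar B_i$. Put $A_1=(I-KC_i)A$ and $\zeta=(I-KC_i)x$. Then $\dot\zeta=A_1\zeta+A_1KC_ix$. For $\sigma_0>\|A_1\|$, integration from $-\infty$ gives $\zeta(0)=O(\eta)$. Hence $\chi(\eta)=O(\eta)$.

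2) Take $0\ne b\in\mathrm{Im}\,\bar B_i\cap\mathrm{Ker}\,C_i$ and $\lambda=\eta^{-1/2}$. Then $x=(\lambda I-A)^{-1}b=\sqrt\eta\,b+O(\eta)$. This mode is hidden from node $i$ by the noise $d_i=-C_ix/\eta=O(1)$. For small $\eta$ we have $\lambda\ge2c(\{i\})$, so (5) and Proposition 1 give the claim.

3) If $\mathscr R_i^*\ne0$, the lower estimate in the proof of Corollary 1 and Proposition 1 give $E_i(\eta)\ge E_i(0)>0$.

Now let $\mathscr R_i^*=0$. Take any sequence of trajectories from the definition of $\chi(\eta)$ with $\eta\to0$. Along a subsequence, $e^{-\sigma_0t}u$ converges weak-$*$ in $L^\infty(-\infty,0)$, and the states converge pointwise by (18). The limit has $u_i=0$ and $C_ix=0$. Equation (20) then gives $x(0)=0$. Hence $\chi(\eta)\to0$. ∎

## V. Examples

### A. Noise and Capacity Together

Consider $\ddot p=u$. Node $j\in\{1,2\}$ measures $p+\eta_jd_j$, where $0<\eta_2\le\eta_1$, and neither node knows $u$. Node 2 sends $c$ bits per second to node 1, which estimates $\dot p$.

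For $S=\{1\}$, the gain $L=0$ has level $1/\sigma$, and a double observer pole at $-\eta_1^{-1/2}$ has level $O(\sqrt{\eta_1})$. Inequality (5) with $\lambda=\max(\sigma,\eta_1^{-1/2})$ gives a matching lower bound. In the same way, $\gamma_{\{1,2\}}(0)\asymp\sqrt{\eta_2}$. Theorem 1 yields
$$\varepsilon_1^*\asymp\sqrt{\eta_2}+\min\{\sqrt{\eta_1},\,1/c\},$$
with absolute constants valid for all $c,\eta_1,\eta_2$.

### B. An Unstable Zero

Let $\dot x_1=-x_1+u$ and $\dot x_2=-x_2+x_1$. Node 1 measures $x_1-(1+\lambda)x_2$, where $\lambda>0$, and estimates $x_2$. Node 2 measures $x$ and sends $c$ bits per second.

Up to scaling, the only triple that Lemma 1 can produce for $S=\{1\}$ is $V=(1+\lambda,1)^\top$, $U=(1+\lambda)^2$, $Z=\lambda$. Together with (5), this shows that $\gamma_{\{1\}}(\sigma)$ equals $(1+\lambda)^{-2}$ for $\sigma\le\lambda$ and vanishes for $\sigma>\lambda$. Also $\gamma_{\{1,2\}}(0)=0$.

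For $c\le\lambda/2$, the link therefore improves the accuracy by at most an absolute factor. For $c>\Gamma_2\lambda$, the error can be made to converge to zero.

### C. A Four-Node Network

The distributed example in [5] is noise-free, with inputs $u^1,u^2,u^3$ and dynamics
$$\begin{aligned}\dot x_1&=3x_2,&\dot x_2&=-2x_1+x_3+u^1,&\dot x_3&=2x_4+u^3,\\ \dot x_4&=-3x_3-2x_4+u^2,&\dot x_5&=x_4-3x_6,&\dot x_6&=2x_2+4x_5+u^1+u^3.\end{aligned}$$
The nodes form a two-way path 1–2–3–4 and have the following data.

| Node | Measures | Unknown inputs |
|---|---|---|
| 1 | $x_1,\ x_3$ | $u^3$ |
| 2 | $x_2+x_5$ | $u^2$ |
| 3 | $x_2,\ x_3$ | $u^1$ |
| 4 | $x_1+x_2$ | $u^2,\ u^3$ |

The pooled system is observable and every input is known to some node, so $\gamma_{\mathbf N}(0)=0$. Nodes 1 and 3 satisfy the rank condition, while node 2 has $C_2\bar B_2=0$ and $C_2A\bar B_2=1$. Hence $\mathscr R_S^*=0$ whenever $S$ contains one of these three nodes.

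For node 4, we have $\mathscr V^*=\{x_2=-x_1,\ x_3=5x_1\}$, with feedback $u^3=-15x_1-2x_4$. Moreover,
$$G\mathscr U=\mathrm{span}\{\mathbf e_4\},\quad A_F\mathbf e_4=-2\mathbf e_4+\mathbf e_5-2\mathbf e_6,\quad A_F^2\mathbf e_4=4\mathbf e_4+4\mathbf e_5+8\mathbf e_6 .$$
Let all capacities exceed the threshold of Corollary 1, and let $c$ be the capacity from node 3 to node 4. Nodes 1, 2 and 3 can then estimate the whole state with vanishing error. The optimal errors at node 4 are as follows.

| Estimated quantity | $x_1,x_2,x_3$ | $x_4$ | $x_5,\ x_6$ | $2x_5+x_6$ |
|---|---|---|---|---|
| Optimal error | $0$ | $\asymp c^{-1}$ | $\asymp c^{-2}$ | $\asymp c^{-3}$ |

Nodes 2 and 4 both violate the rank condition and receive the same type of observer in [5]. A finite bit rate suffices for node 2 to recover the whole state, whereas no finite bit rate suffices for node 4.

## VI. Conclusion

For known LTI plants with bounded inputs and error-free fixed-rate links, the optimal accuracy of distributed unknown input estimation is determined by centralized observer problems, up to factors that depend only on $n$ and $N$. Each cut supplies one such problem, with a good region set by its capacity.

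The factors in (11) are large and have not been optimized, so the result does not give exact capacity thresholds. The construction also assumes exact arithmetic, and its intermediate filters may be unstable. Finding the best factors and a numerically robust implementation remains open.
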